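\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\laff}{\ell_{\mathrm{aff}}}
\newcommand{\lorth}{\ell_{\mathrm{orth}}}
\newcommand{\lperm}{\ell_{\mathrm{perm}}}

\title{Nonlinear CCA Identifies Latent Factors from Polynomially Many Samples Under Bi-Lipschitz Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many paired observations are needed to recover $d$ latent factors from two unknown nonlinear mixtures. The mixing maps are arbitrary bi-Lipschitz embeddings of distortion $L$, and the latent prior is an unknown member of a nonparametric class. Under first-order canonical dominance, ridge-regularized Canonical Correlation Analysis (CCA) over a fixed, universal family of encoders attains $R^2\ge1-\varepsilon$ from $d^{O(L^2/\varepsilon)}$ samples, when the observed dimension is polynomial in $d$. No method can improve this exponent by more than a constant factor: in high dimension, the minimax value of $1-R^2$ has order $\min\{1,L^2\log d/\log n\}$. We also prove a dimension-free stability theorem for the identification problem that does not use canonical dominance. It yields a second estimator, again with polynomial sample complexity at each fixed accuracy. This estimator tolerates noise and misspecification, recovers the factors up to rotation, and recovers them up to signed permutation when their excess kurtoses are bounded away from zero. The guarantees are statistical; we do not bound running time.
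\end{abstract}

\section{INTRODUCTION}

Independent factors cannot be recovered from a single nonlinear mixture (Hyv\"arinen and Pajunen, 1999), but a second, correlated view can make them identifiable (Hyv\"arinen and Morioka, 2017; Gresele et al., 2019; Zimmermann et al., 2021). Han, Matthes and Shen (2026) proved such a result for nonlinear CCA. For Gaussian and related priors, its population maximizers are affine functions of the latents, provided every linear mode is more correlated across the views than every nonlinear mode. They also proved consistency of empirical CCA, assuming that covariances converge uniformly over the encoder class.

These theorems are meant to explain learning from data, so the amount of data matters. Here the general theory has a gap. An unknown Lipschitz function of $d$ variables has the classical estimation rate $n^{-2/(d+2)}$, which requires exponentially many samples for constant accuracy. Empirical CCA over Lipschitz encoders does suffer from this problem: with $e^{cd}$ samples it still has global maximizers whose $R^2$ tends to zero (Remark~\ref{rem:overfit}). Existing finite-sample bounds avoid the problem by assuming that a small encoder class contains a good inverse. This leaves the following question: \textit{Can latent factors be recovered under general nonlinear mixing from a number of samples that is polynomial in their dimension?}

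We show that they can, for every fixed accuracy and distortion, and we find the exponent. The key is to count generators instead of encoders. An encoder acts on an observed distribution that has no known structure. A generator acts on independent coordinates, and there a Lipschitz map is close to a sum of low-order interactions. Generators that are close in this sense share an approximate inverse. One family of encoders, of polynomial log-cardinality, therefore inverts all bi-Lipschitz generators on their own data. Our contributions are the following.
\begin{enumerate}
\item We construct this universal family of encoders (Proposition~\ref{prop:sieve}) and prove that empirical CCA over it achieves affine recovery from polynomially many samples (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all estimators (Theorem~\ref{thm:lower}), which determines the minimax risk up to constants (Corollary~\ref{cor:minimax}).
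\item We prove that models with nearby observed laws have nearby latents, with constants independent of the dimension. This needs neither canonical dominance nor distinct correlations (Theorem~\ref{thm:stable}).
\item We deduce polynomial-sample recovery without dominance and under misspecification, up to rotation in general and up to signed permutation under a kurtosis condition (Theorem~\ref{thm:general}).
\end{enumerate}

\section{RELATED WORK}

\paragraph{Nonlinear CCA.} The population theory rests on the expansions of Lancaster (1958) and Eagleson (1964). Besides Han et al.\ (2026), Klindt et al.\ (2026) and Nicollier et al.\ (2026) use spectral expansions to prove linear identifiability. They also bound the recovery error by the excess population loss divided by a spectral gap, and the first inequality of our Lemma~\ref{lem:margin} is of this type. Wang and Gao (2026) remove dominance at the population level for Gaussian priors, by requiring jointly Gaussian and information-preserving embeddings. Sprekeler et al.\ (2014) extract sources in order of slowness and project out nonlinear functions of those already found. The proof of Theorem~\ref{thm:stable} makes their idea quantitative, and its last step uses the cumulant argument of linear ICA (Comon, 1994).

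\paragraph{Finite-Sample and Approximate Identifiability.} Lyu and Fu (2022) and Jiang (2026) give sample bounds for nonlinear ICA with auxiliary variables in terms of the Rademacher complexity of a chosen encoder class. Such bounds do not say how large a class must be to invert an arbitrary mixing. Buchholz and Sch\"olkopf (2024) and Nelson et al.\ (2026) prove approximate identifiability for nearly isometric mixing. Wu (2026) proves Wasserstein stability, with an unspecified modulus, within a class of bounded complexity. We know of no earlier subexponential sample bound for latent recovery over all bi-Lipschitz mixings.

\paragraph{Learning Lipschitz Functions.} Learning by low-degree approximation goes back to Linial et al.\ (1993). The closest result to ours is that of Bizeul and Klartag (2025). They use this method to obtain the minimax rate $\log d/\log n$ for \emph{supervised} regression of a scalar Lipschitz function under Gaussian and certain log-concave designs. We borrow the low-degree entropy bound from this line of work. In our problem there are no labels, and the inputs of the function to be learned follow an unknown law that need not be a product measure or log-concave. The selection rule in Theorem~\ref{thm:general} adapts the method of Yatracos (1985) to transport distance.

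\section{CANONICAL CORRELATION ANALYSIS IN HIGH LATENT DIMENSION}

\paragraph{Notations.} The latent dimension is $d\ge2$ and the observed dimension is $D\ge d$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$, $|\cdot|_{\mathrm{op}}$, $|\cdot|_*$ for the Frobenius, operator and nuclear norms. For random vectors of any length, we normalize by the latent dimension:
\[
\langle y,z\rangle=\E[y^\top z]/d,\qquad \|z\|^2=\E|z|^2/d.
\]
The distance $W(P,Q)$ is the minimum of $\|y-z\|$ over couplings of $y\sim P$ and $z\sim Q$. The map $\Pi_R$ is the projection onto the centered ball of radius $R$. Positive constants $c,C$ may change between lines and may depend on the parameters $\rho_0,\tau,B$ below. They never depend on $d,D,n,k$, and they depend on $L$ only in Theorems~\ref{thm:stable} and~\ref{thm:general}.

\subsection{Data Generating Process}

We observe $n$ independent copies of $(x,x')=(g(s),g'(s'))$, where $s,s'\in\R^d$. Fix $0<\rho_0\le\tau<1$ and $B\ge15$.

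\begin{assumption}[Latent Prior]\label{as:prior}
The pairs $(s_i,s_i')$, $1\le i\le d$, are independent. Each coordinate has mean zero, variance one and sixth moment at most $B$. For each $i$ there is $\rho_i\in[\rho_0,\tau]$ such that:
\begin{enumerate}
\item[(a)] $\E[s_i'\mid s_i]=\rho_is_i$ and $\E[s_i\mid s_i']=\rho_is_i'$.
\item[(b)] $\E[\varphi(s_i)\psi(s_i')]\le\tau\rho_i$ whenever $\varphi(s_i)$ and $\psi(s_i')$ have second moment at most one and are orthogonal to the affine functions of $s_i$ and of $s_i'$, respectively.
\end{enumerate}
\end{assumption}

\begin{remark}[Scope of the Prior]
Conditions (a) and (b) say that each factor is parametrized by its own first canonical variate. For suitable constants they cover the Gaussian model of Han et al.\ (2026) in canonical coordinates, their additive Poisson, gamma and negative binomial pairs, and binary pairs. No parametric form is required. If a pair has a simple, isolated top canonical correlation with bi-Lipschitz canonical functions, then (a) and (b) hold after absorbing these functions into the generators. The law of each pair is unknown and may vary with $i$.
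\end{remark}

\begin{assumption}[Bi-Lipschitz Generators]\label{as:mix}
The map $g:\R^d\to\R^D$ satisfies $|g(0)|\le L\sqrt d$ and
\[
|a-b|\le|g(a)-g(b)|\le L|a-b|\qquad\text{for all }a,b\in\R^d.
\]
The same holds for $g'$.
\end{assumption}

The lower constant $1$ fixes the unit of measurement, and the bound on $g(0)$ is automatic for centered observations. A \emph{model} $\theta$ consists of a prior and two generators satisfying these assumptions. Let $\Theta$ be the set of all models and $P_\theta$ the law of $(x,x')$. By Kirszbraun's theorem, the inverses of $g,g'$ extend to $1$-Lipschitz encoders $f_\theta,f'_\theta:\R^D\to\R^d$. We fix one such pair for each model.

Under the true model, we assess an encoder $f$ by
\[
\laff(f)=\inf_{A,b}\|Af(x)+b-s\|^2,\qquad
\lorth(f)=\min_{Q\in O(d)}\|f(x)-Qs\|^2,
\]
and by $\lperm(f)$, which restricts $Q$ to signed permutation matrices. Thus $\laff\le\lorth\le\lperm$, and $\laff=1-R^2$ for the usual factor-averaged $R^2$ score. We state results for the first view; the second is symmetric.

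\subsection{Canonical Correlation Analysis over a Universal Sieve}

\begin{proposition}[Universal Sieve]\label{prop:sieve}
For every integer $k\ge1$ there is a finite set $\Theta^{(k)}\subset\Theta$ with
\[
\log|\Theta^{(k)}|\le CD(3dk)^{k+2}
\]
and the following property. For every $\theta\in\Theta$, some $\tilde\theta\in\Theta^{(k)}$ satisfies
\[
W(P_\theta,P_{\tilde\theta})+\|f_{\tilde\theta}(x)-s\|+\|f'_{\tilde\theta}(x')-s'\|\le CL/\sqrt k,
\]
where $(s,s',x,x')$ is generated by $\theta$.
\end{proposition}

\begin{proof}[Proof sketch]
We record a rounded version of the prior and the interactions of order at most $k$ in each generator. Models with the same record can be coupled so that both their latents and their observations are close. Appendix~\ref{app:sieve} gives the full proof.
\end{proof}

\paragraph{Empirical Objective.} Define the encoder family
\[
\mathcal F_k=\big\{(\Pi_{\sqrt{kd}}\circ f_\theta,\ \Pi_{\sqrt{kd}}\circ f'_\theta):\theta\in\Theta^{(k)}\big\}.
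\]
It depends on neither the data nor the true model. Let $\Sigma_f,\Sigma_{f'},\Sigma_{ff'}$ be the covariances and cross-covariance of $f(x)$ and $f'(x')$. The ridge CCA objective is
\begin{equation}\label{eq:J}
J(f,f')=\big|(\Sigma_f+\lambda I)^{-1/2}\,\Sigma_{ff'}\,(\Sigma_{f'}+\lambda I)^{-1/2}\big|_*,\qquad\lambda=1/k.
\end{equation}
Its empirical version $\hat J$ uses the covariances of the empirical distribution.

\subsection{Finite-Sample Affine Identifiability}

Let $\beta$ be the supremum of $\E[\varphi(s)\psi(s')]$ over functions of second moment at most one that are orthogonal to the affine functions of $s$ and of $s'$, respectively.

\begin{assumption}[Canonical Dominance with Margin $\gamma>0$]\label{as:dom}
The prior satisfies $\min_i\rho_i\ge\beta+\gamma$.
\end{assumption}

For Gaussian priors $\beta=\max_i\rho_i^2$, so this is the condition of Han et al.\ (2026). Let $\Theta_\gamma\subset\Theta$ be the models that satisfy it.

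\begin{theorem}[Polynomial Sample Complexity of CCA]\label{thm:upper}
Let $k\ge1$ and $n\ge D(3dk)^{k+12}$, and let $(\hat f,\hat f')$ maximize $\hat J$ over $\mathcal F_k$. Then, for every $\theta\in\Theta_\gamma$,
\[
\E\,\laff(\hat f)\le\frac{CL^2}{\gamma k}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The CCA objective loses only a quadratic amount near the true latents, so some sieve element is within $CL^2d/k$ of optimal. Dominance converts near-optimality into affine recovery, and the size of the sieve controls the sampling error. See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Lower Bound for All Estimators]\label{thm:lower}
Fix any Gaussian prior satisfying Assumption~\ref{as:prior}. Let $L\ge4$, $d\ge d_0(\tau)$ and $d\le n\le e^{\sqrt d}$. For every rule that computes an encoder $\hat f$ from $n$ pairs, there is a model in $\Theta$ with this prior for which
\[
\E\,\laff(\hat f)\ge c\min\Big\{1,\frac{L^2\log d}{\log n}\Big\}.
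\]
This holds even if the prior is known, the second view is unmixed, and $\hat f$ has up to $n$ output coordinates.
\end{theorem}

\begin{proof}[Proof sketch]
We shift half of the latents by a Lipschitz modification of a random polynomial of the other half. Its degree has order $\log n/\log d$, which makes its values at $n^2$ fresh points nearly uncorrelated. The sample carries too little information to predict them. See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Minimax Risk of Affine Identification]\label{cor:minimax}
Suppose $\Theta_\gamma$ contains a model with a Gaussian prior. If $L\ge4$, $d\ge d_0(\tau)$ and $D^2\le n\le e^{\sqrt d}$, then
\[
c\min\Big\{1,\frac{L^2\log d}{\log n}\Big\}
\le\inf_{\hat f}\sup_{\theta\in\Theta_\gamma}\E\,\laff(\hat f)
\le\frac C\gamma\min\Big\{1,\frac{L^2\log d}{\log n}\Big\},
\]
and empirical CCA over the sieve attains the upper bound.
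\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Put $m=\log n/\log d$. Since $\laff\le1$, we may assume $m\ge156$. Take $k=\lfloor m/6\rfloor-12\ge m/12$. Then $3dk\le d^3$, so $D(3dk)^{k+12}\le\sqrt n\,d^{m/2}=n$ and Theorem~\ref{thm:upper} applies.
\end{proof}

In particular, fix $L\ge4$ and a small $\varepsilon$, and let $D$ be polynomial in $d$. As $d\to\infty$, the sample size needed for $R^2\ge1-\varepsilon$ is $d^{\Theta(L^2/\varepsilon)}$. Theorem~\ref{thm:lower} also shows that the distortion bound cannot be dropped.

\subsection{Identifiability Without Canonical Dominance}

When dominance fails, CCA may prefer a nonlinear function of a strong factor to a weak factor. We instead fit the observed law in the distance $W$. To conclude that the fitted model has the right latents, we need a form of identifiability that remains stable as $d$ grows.

\begin{theorem}[Dimension-Free Stability]\label{thm:stable}
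There is $\alpha\in(0,1)$, depending only on $\rho_0$ and $\tau$, with the following property. For all $\theta,\tilde\theta\in\Theta$, the loss under $\theta$ satisfies
\[
\lorth(f_{\tilde\theta})\le C\,W(P_\theta,P_{\tilde\theta})^\alpha.
\]
If the prior of $\theta$ satisfies $|\E s_i^4-3|\ge\kappa$ for all $i$ and some $\kappa\in(0,1]$, then also
\[
\lperm(f_{\tilde\theta})\le C\kappa^{-1}W(P_\theta,P_{\tilde\theta})^\alpha.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We sort the factors of both models into bands of comparable correlation and match them band by band. Independence prevents a new factor from being a function of those already matched. The number of bands does not depend on $d$. See Appendix~\ref{app:stable}.
\end{proof}

\begin{theorem}[Robust Recovery Without Dominance]\label{thm:general}
Let $k\ge1$ and $n\ge D(3dk)^{k+12}$. There is an estimator $\hat\theta\in\Theta^{(k)}$ with the following property. Suppose the sample is drawn independently from any law $P$ with $W(P,P_\theta)\le\eta$ for some $\theta\in\Theta$. Then the loss under $\theta$ satisfies
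\[
\E\,\lorth(f_{\hat\theta})\le C(\eta+k^{-1/2})^\alpha.
\]
Under the kurtosis condition of Theorem~\ref{thm:stable}, the same estimator satisfies
\[
\E\,\lperm(f_{\hat\theta})\le C\kappa^{-1}(\eta+k^{-1/2})^\alpha.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Kantorovich duality provides a bounded test function for each pair of sieve elements. These tests select a model close to $P$, and Theorem~\ref{thm:stable} applies. See Appendix~\ref{app:general}.
\end{proof}

For $\eta=0$, accuracy $\varepsilon$ thus needs at most $D\,d^{\,\mathrm{poly}(1/\varepsilon)}$ samples. The estimator does not use $\eta$ or $\kappa$. The term $\eta$ covers arbitrary observation noise of total mean square $\eta^2d$, which may depend on the latents.

\section{CONCLUSION}

At fixed accuracy and distortion, latent identification from two nonlinear views has polynomial sample complexity. Under canonical dominance, CCA over a suitable encoder family is minimax optimal up to constants. Without dominance, polynomially many samples still suffice, and they identify individual factors under a kurtosis condition.

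Three limitations remain. Both estimators search a very large sieve, and we give no efficient algorithm. The losses average over factors, so a small fraction of factors may be recovered poorly. Finally, we do not know whether the exponent $O(L^2/\varepsilon)$ can be attained without dominance.

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Buchholz, S. and Sch\"olkopf, B. (2024). Robustness of nonlinear representation learning. \emph{ICML}. arXiv:2503.15355.
\item Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36.
\item Eagleson, G. K. (1964). Polynomial expansions of bivariate distributions. \emph{Ann. Math. Statist.} 35.
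\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9.
\item Gresele, L., Rubenstein, P. K., Mehrjou, A., Locatello, F. and Sch\"olkopf, B. (2019). The incomplete Rosetta stone problem: Identifiability results for multi-view nonlinear ICA. \emph{UAI}.
\item Han, Z., Matthes, S. and Shen, H. (2026). Provable affine identifiability of nonlinear CCA under latent distributional priors. \emph{AISTATS}. arXiv:2510.04758.
\item Hyv\"arinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. \emph{AISTATS}.
\item Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks} 12.
\item Jiang, Y. (2026). Finite-sample analysis of nonlinear independent component analysis: Sample complexity and identifiability bounds. arXiv:2604.08850.
\item Kirszbraun, M. D. (1934). \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.} 22.
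\item Klindt, D., LeCun, Y. and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
\item Lancaster, H. O. (1958). The structure of bivariate distributions. \emph{Ann. Math. Statist.} 29.
\item Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40.
\item Lyu, Q. and Fu, X. (2022). On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. arXiv:2206.06593.
\item Nelson, W., Fumero, M., Karaletsos, T. and Locatello, F. (2026). Statistical and structural identifiability in representation learning. arXiv:2603.11970.
\item Nicollier, L., Meinhardt-Llopis, E., Pic, M., Mus\'e, P. and Facciolo, G. (2026). Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656.
\item Sprekeler, H., Zito, T. and Wiskott, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. \emph{JMLR} 15.
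\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Wang, C. and Gao, X. (2026). Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874.
\item Wu, P. (2026). Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\item Zimmermann, R. S., Sharma, Y., Schneider, S., Bethge, M. and Brendel, W. (2021). Contrastive learning inverts the data generating process. \emph{ICML}.
\end{description}}

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{OVERVIEW OF THE SUPPLEMENTARY MATERIAL}

Appendix~\ref{app:remarks} contains two remarks on the sieve, and Appendix~\ref{app:proofs} contains the proofs. We use the following standard results. For (T3)--(T5), see Boucheron et al.\ (2013) and Vershynin (2018).
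\begin{enumerate}
\item[(T1)] \textbf{Lipschitz extension} (Kirszbraun, 1934). A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.
\item[(T2)] \textbf{Hoeffding decomposition} (Efron and Stein, 1981). If $s$ has independent coordinates, a square-integrable $g(s)$ is an orthogonal sum $\sum_{S\subset[d]}g_S(s_S)$ with
\[
\sum_S|S|\,\E|g_S|^2=\tfrac12\sum_i\E|g(s)-g(s^{(i)})|^2,
\]
where $s^{(i)}$ is $s$ with coordinate $i$ resampled independently.
\item[(T3)] \textbf{Maximal inequality.} If each of $M$ functions has range in an interval of length $b$, the expected largest error of their $n$-sample means is at most $b\sqrt{\log(2M)/(2n)}$.
\item[(T4)] \textbf{Gaussian suprema.} Let $X,Y$ be continuous centered Gaussian processes on a compact set. If $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$, then $\E\sup X\le\E\sup Y$. If $\E X_a^2\le v$ for all $a$, then $\Pr(\sup X>\E\sup X+t)\le e^{-t^2/(2v)}$ for $t>0$.
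\item[(T5)] \textbf{Donsker--Varadhan inequality.} For $F\ge0$, $\E_PF\le\mathrm{KL}(P\,\|\,P_0)+\log\E_{P_0}e^F$.
\item[(T6)] \textbf{Kantorovich duality} (Villani, 2009). For laws $\mu,\nu$ on a closed ball, there are continuous $\varphi,\psi$ with $\varphi(y)-\psi(z)\le|y-z|^2/d$ and $\mu\varphi-\nu\psi=W(\mu,\nu)^2$. Here $\mu\varphi=\int\varphi\,d\mu$.
\end{enumerate}

\section{FURTHER REMARKS ON THEORETICAL RESULTS}\label{app:remarks}

\begin{remark}[A Lipschitz Constraint on the Encoders Is Not Enough]\label{rem:overfit}
Take a Gaussian prior, $g=g'=\mathrm{id}$ and $d<n\le e^{cd}$ with $c$ small. With probability tending to one, the sample points $x_1,\dots,x_n$ have norms at most $2\sqrt d$ and mutual distances at least $\sqrt d$, and so do $x_1',\dots,x_n'$. Then
\[
f(y)=\sum_jx_j\big(1-2|y-x_j|/\sqrt d\big)_+,\qquad
f'(y)=\sum_jx_j\big(1-2|y-x'_j|/\sqrt d\big)_+
\]
are $4$-Lipschitz and satisfy $f(x_j)=f'(x_j')=x_j$. All $d$ unregularized empirical canonical correlations equal one. However, $f$ vanishes outside a set of probability at most $n\Pr(|s|\le\sqrt d/2)\to0$, so $\laff(f)\to1$.
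\end{remark}

\begin{remark}[Smoother Generators]
Consider the subclass of models in which the terms of order above $r\ge1$ in (T2) have total norm at most $L/\sqrt k$, for both generators. Truncating at order $r$ in Appendix~\ref{app:sieve} gives a sieve for this subclass, and Theorems~\ref{thm:upper} and~\ref{thm:general} then hold for $n\ge D(3dk)^{r+12}$. For fixed $L$ and $\gamma$, bounded interaction order gives a sample size polynomial in both $d$ and $1/\varepsilon$. Geometrically decaying interactions give $D(d/\varepsilon)^{O(\log(1/\varepsilon))}$.
\end{remark}

\section{PROOFS OF MAIN THEORETICAL RESULTS}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:sieve}}\label{app:sieve}

\paragraph{Step 1: rounding the prior.} Let $G=\{j/\sqrt k:j\in\mathbb Z,\ |j|\le k\}$, so $|G|\le3k$. Rounding $s_i$ to the nearest point of $G$ has mean square error at most
\[
1/k+\E\big[s_i^2\,1\{|s_i|>\sqrt k\}\big]\le C/k.
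\]
The law of a rounded pair is a probability vector on $G^2$. It lies within total variation distance $k^{-2}$ of a probability vector whose entries are multiples of $1/(9k^4)$. Since $G^2$ has squared diameter $8k$, a maximal coupling of these two laws has mean square cost at most $8/k$.

Performing these operations independently for each $i$ gives $(y,y')\in G^d\times G^d$ with
\[
\|s-y\|+\|s'-y'\|\le C/\sqrt k.
\]
The quadruples $(s_i,s_i',y_i,y_i')$ are independent. As $\theta$ ranges over $\Theta$, the law $\pi$ of $(y,y')$ takes at most $(9k^4+1)^{9k^2d}$ values.

\paragraph{Step 2: truncating the generators.} By (T2) and Assumption~\ref{as:mix}, $\sum_S|S|\,\E|g_S|^2\le L^2d$. Hence $g_{\le k}=\sum_{|S|\le k}g_S$ satisfies $\|g(s)-g_{\le k}(s)\|\le L/\sqrt k$.

Put $\bar g(y)=\E[g_{\le k}(s)\mid y]$. By independence, $\bar g$ is a sum of functions of at most $k$ coordinates of $y$. Conditional expectation is a contraction, so $\|\bar g(y)\|\le\|g(s)\|\le2L$ and
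\[
\|g(y)-\bar g(y)\|\le\|g(y)-g_{\le k}(s)\|\le L\|y-s\|+L/\sqrt k.
\]
Consequently $\|x-\bar g(y)\|\le CL/\sqrt k$.

Functions of at most $k$ coordinates are spanned by products of $k$ indicators $1\{y_i=a\}$ with $a\in G$. Thus $\bar g(y)$ lies in a ball of radius $2L$ in a space of dimension at most $D(3dk)^k$, and this normed space is determined by $\pi$. For each $\pi$, fix an $L/\sqrt k$-net of the ball with at most $(1+4\sqrt k)^{D(3dk)^k}$ points. Do the same for the second view.

\paragraph{Step 3: choosing representatives.} The \emph{record} of $\theta$ consists of $\pi$ and the net points nearest to $\bar g$ and $\bar g'$. The logarithm of the number of records is at most
\[
9k^2d\log(9k^4+1)+2D(3dk)^k\log(1+4\sqrt k)\le CD(3dk)^{k+2}.
\]
Let $\Theta^{(k)}$ contain one model for each record that occurs.

Suppose $\theta$ and $\tilde\theta$ have the same record. Generate both from a common $(y,y')\sim\pi$, conditionally independently, and mark the variables of $\tilde\theta$ with tildes. Steps 1 and 2 give $\|s-\tilde s\|\le C/\sqrt k$ and $\|x-\tilde x\|\le CL/\sqrt k$, and likewise in the second view. This bounds $W(P_\theta,P_{\tilde\theta})$. Since $f_{\tilde\theta}$ is $1$-Lipschitz and $f_{\tilde\theta}(\tilde x)=\tilde s$,
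\[
\|f_{\tilde\theta}(x)-s\|\le\|x-\tilde x\|+\|\tilde s-s\|\le CL/\sqrt k.
\]
The second encoder is treated in the same way. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}[Correlation bounds]\label{lem:corr}
Under Assumption~\ref{as:prior}, let $\varphi(s),\psi(s')$ be centered scalar functions with second moments at most one. Put
\[
p_i=\tfrac12\big((\E[\varphi s_i])^2+(\E[\psi s_i'])^2\big),\qquad r=1-\sum_ip_i\ge0.
\]
Then
\begin{equation}\label{eq:corr1}
\E[\varphi\psi]\le\sum_i\rho_ip_i+\beta r.
\end{equation}
Moreover, if $I\subset[d]$, $a\ge0$ and $\rho_i\le a$ for all $i\notin I$, then
\begin{equation}\label{eq:corr2}
\E[\varphi\psi]\le\sum_i\rho_ip_i+\tau ar+\tfrac12\,\E\big[(\E[\varphi\mid s_I])^2+(\E[\psi\mid s'_I])^2\big].
\end{equation}
\end{lemma}

\begin{proof}
Split $L^2(s_i)$ into the constants, the span of $s_i$, and their orthogonal complement, labelled $0,1,2$. Split $L^2(s_i')$ likewise. By Assumption~\ref{as:prior}, conditional expectation from $L^2(s_i')$ to $L^2(s_i)$ respects this splitting, with norms at most $1,\rho_i,\tau\rho_i$. By independence, conditional expectation from $L^2(s')$ to $L^2(s)$ is the tensor product of these operators. It is therefore block diagonal, with blocks indexed by $\nu\in\{0,1,2\}^d$ whose norms are bounded by the corresponding products.

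A block contributes to $\E[\varphi\psi]$ at most its norm times its mass $\frac12\E[\varphi_\nu^2+\psi_\nu^2]$. The constant block has no mass. The linear blocks contribute at most $\sum_i\rho_ip_i$. The nonlinear blocks have total mass at most $r$ and norms at most $\beta$, which proves \eqref{eq:corr1}.

A nonlinear block not supported in $I$ has $\nu_i\ge1$ for some $i\notin I$. Either $\nu_i=2$ or a second coordinate of $\nu$ is nonzero, so its norm is at most $\tau a$. The blocks supported in $I$ have norm at most one, and their total mass is the last term of \eqref{eq:corr2}.
\end{proof}

\begin{lemma}[Quadratic bounds on the CCA objective]\label{lem:margin}
Let $\theta\in\Theta_\gamma$ and $J^*=\sum_i\rho_i$. For square-integrable encoders with values in $\R^d$,
\[
\frac\gamma2\,\laff(f)\le\frac{J^*-J(f,f')}d\le2\|f(x)-s\|^2+2\|f'(x')-s'\|^2+4\lambda.
\]
\end{lemma}

\begin{proof}
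For the first inequality, center both encoders, apply the ridge whitening in \eqref{eq:J}, and rotate to the singular vectors. This gives affine images $z,z'$ of $f(x),f'(x')$ with covariances at most $I$ and $J=\sum_j\E[z_jz_j']$. Let $M=\E[zs^\top]$ and $M'=\E[z's'^\top]$. Both are contractions, so $m_i=\frac12\sum_j(M_{ji}^2+M_{ji}'^2)\le1$. Summing \eqref{eq:corr1} over $j$ gives $J\le\sum_i\rho_im_i+\beta\sum_i(1-m_i)$. Therefore
\[
J^*-J\ge\gamma\sum_i(1-m_i)\ge\frac\gamma2\big(d-|M|_F^2\big)\ge\frac\gamma2\,\E|s-M^\top z|^2\ge\frac{\gamma d}2\,\laff(f).
\]

For the second inequality, let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of the latents. Put $h=f(x)-\E f(x)+\sqrt\lambda\,\xi$ and define $h'$ similarly. Then $J$ is the sum of the ordinary canonical correlations between $h$ and $h'$.

Let $V\subset L^2$ be the $d$-dimensional span of the coordinates of $h$. By the polar decomposition, $V$ has an orthonormal basis $z=(z_1,\dots,z_d)$ for which $\E[zs^\top]$ is symmetric with eigenvalues $c_i\in[0,1]$. With $e=z-s$,
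\[
\E|e|^2=2\sum_i(1-c_i)\le2\sum_i(1-c_i^2)=2\sum_i\operatorname{dist}(s_i,V)^2\le2d\big(\|f(x)-s\|^2+\lambda\big).
\]
Define $z',e'$ in the same way. Since $z_i$ and $s_i$ have unit variance, $\E[e_is_i]=-\frac12\E e_i^2$. Also $\E[s_i'\mid s,\xi]=\rho_is_i$, and the symmetric identities hold. Hence
\[
\E[z_iz_i']=\rho_i-\tfrac{\rho_i}2\big(\E e_i^2+\E e_i'^2\big)+\E[e_ie_i']\ge\rho_i-\E e_i^2-\E e_i'^2.
\]
Sum over $i$ and use $J=|\E[zz'^\top]|_*\ge\sum_i\E[z_iz_i']$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $R=\sqrt{kd}$. The map $\Pi_R$ is $1$-Lipschitz, and $\|\Pi_Rs-s\|^2\le\E|s|^4/(R^2d)\le C/k$. Proposition~\ref{prop:sieve} and the second inequality of Lemma~\ref{lem:margin} therefore give a pair in $\mathcal F_k$ with $J^*-J\le CL^2d/k$.

Let $\Delta$ be the largest error in any entry of the three empirical covariance matrices, over all pairs in $\mathcal F_k$. The encoders are bounded by $R$, so (T3), applied to their coordinates and products of coordinates, gives
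\[
\E\Delta\le CR^2\sqrt{\log(d|\mathcal F_k|)/n}\le Ckd\,(3dk)^{-5}.
\]
Each covariance error has operator norm at most $d\Delta$. The cross-covariances have operator norm at most $kd$, and the ridge whitening matrices have operator norm at most $\sqrt k$. For positive semidefinite $A,A'$,
\[
\big|(A+\lambda I)^{-1/2}-(A'+\lambda I)^{-1/2}\big|_{\mathrm{op}}\le\tfrac12\lambda^{-3/2}|A-A'|_{\mathrm{op}},
\]
by the formula $X^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(X+tI)^{-1}dt$ and the resolvent identity. Replacing the three factors in \eqref{eq:J} one at a time, and using $|\cdot|_*\le d\,|\cdot|_{\mathrm{op}}$, yields
\[
\E\max_{\mathcal F_k}|\hat J-J|/d\le2k^3d^2\,\E\Delta\le C/k.
\]
The empirical maximizer thus satisfies $\E[J^*-J(\hat f,\hat f')]\le CL^2d/k$. The first inequality of Lemma~\ref{lem:margin} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

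Throughout, $d$ is sufficiently large in terms of $\tau$. Put
\[
p=\lfloor d/2\rfloor,\quad q=d-p,\quad N=n^2,\quad k=\Big\lceil\frac{16\log n}{\log d}\Big\rceil,\quad\sigma=\min\Big\{\frac1{20},\frac L{40\sqrt k}\Big\}.
\]
Note that $k\le17\log n/\log d\le17\sqrt d$. It suffices to construct a random model under which every estimator has average loss at least $\sigma^2/16$.

\paragraph{Step 1: a family of generators.} Write $s=(a,b)\in\R^p\times\R^q$. Let $h:\R^p\to\R^q$ be $L/4$-Lipschitz with $|h|\le2\sqrt d$. Set
\[
g(a,b)=\big(\tfrac L2a,\ 2b+2h(a)\big),\qquad g'(s')=s',
\]
padded with zeros to length $D$. For increments $\delta s$ and the resulting $\delta x$, the condition $L\ge4$ gives
\[
|\delta x|\le\tfrac L2|\delta s|+2|\delta h|\le L|\delta s|,\qquad
|\delta s|\le\tfrac12|\delta x|+|\delta h|\le|\delta x|.
\]
The last step uses $|\delta h|\le\frac L4|\delta a|\le\frac12|\delta x|$. Also $|g(0)|\le4\sqrt d$, so Assumption~\ref{as:mix} holds. Observing $x$ is equivalent to observing $(a,b+h(a))$.

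\paragraph{Step 2: a random shift.} Let $Z$ be a maximal $1$-separated subset of the sphere of radius $\sqrt p$ in $\R^p$. Let $\zeta(a)$ be the point of $Z$ nearest to $\sqrt p\,a/|a|$. Since $\E(|a|-\sqrt p)^2\le2$, we have $\E|a-\zeta(a)|^2\le6$.

Let $H:Z\to\R^q$ have independent centered Gaussian coordinates, each with covariance $(z^\top w/p)^k$, and let $H$ be independent of all latents. Since $1-t^k\le k(1-t)$ on $[-1,1]$,
\[
\E(H_j(z)-H_j(w))^2\le k|z-w|^2/p.
\]
Call $z\in Z$ \emph{good} if $|H(z)|\le2\sqrt d$ and $|H(w)-H(z)|\le10\sqrt k\,|w-z|$ for all $w\in Z$.

Fix $z$ and $r\ge1$. For unit vectors $v$ and $w\in Z$ with $|w-z|\le r$, put $X_{v,w}=v^\top(H(w)-H(z))$. Then
\[
\E(X_{v,w}-X_{\bar v,\bar w})^2\le\frac{2k}p\big(r^2|v-\bar v|^2+|w-\bar w|^2\big).
\]
Compare $X$ with $\sqrt{2k/p}\,\big(r\,v^\top\xi+(w-z)^\top\xi'\big)$, where $\xi,\xi'$ are independent standard Gaussian vectors. By (T4),
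\[
\E\sup X\le\sqrt{2k/p}\;r(\sqrt q+\sqrt p)\le4r\sqrt k.
\]
The variances of $X$ are at most $kr^2/p$, so $\Pr(\sup X>5r\sqrt k)\le e^{-p/2}$. Take a union bound over powers of two $r\in[1,4\sqrt p]$, and use $\Pr(|H(z)|>2\sqrt d)\le e^{-d/2}$. This shows that each $z$ is good with probability at least $1-Ce^{-d/5}$.

By (T1) and projection onto a ball, extend $\sigma H$ from the good points to a $10\sigma\sqrt k$-Lipschitz map $h$ with $|h|\le2\sigma\sqrt d$. Such extensions form a nonempty compact set for locally uniform convergence, which depends measurably on $H$, so we can select $h$ measurably. This $h$ satisfies the conditions of Step 1. Separating the cases where $\zeta(a)$ is good and bad, and using Cauchy--Schwarz in the second, gives
\begin{equation}\label{eq:ext}
\E|h(a)-\sigma H(\zeta(a))|^2\le600\sigma^2k+C\sigma^2de^{-d/10}\le C\sigma^2k.
\end{equation}

\paragraph{Step 3: the data carry little information.} Besides the $n$ training pairs, draw $N$ fresh first-view observations $x_j=g(a_j,b_j)$. Let $\mathcal O$ denote all these observations, together with any internal randomness of the estimator. Let $\mathbb P$ be the joint law of $(H,\mathcal O)$. Let $\mathbb P_0$ be the law in which $H$ has the same distribution but the observations are generated with $h=0$. Under $\mathbb P_0$, $H$ and $\mathcal O$ are independent.

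Condition on $H$, all the $a$-coordinates, and the second views of the training pairs. The remaining observations are independent Gaussian vectors, whose means under the two laws differ by $h(a)$. Their covariances are $I$ for fresh points and at least $(1-\tau^2)I$ for training points. Therefore
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le2\sigma^2d\Big(N+\frac n{1-\tau^2}\Big)\le3\sigma^2dN.
\]

Let $Y$ be the $N\times q$ matrix with rows $H(\zeta(a_j))$. Let $\mathcal E$ be the event that $|\zeta(a_i)^\top\zeta(a_j)|/p\le d^{-1/8}$ for all $i\ne j$. Each of these inner products is within $2/\sqrt p$ of the inner product of two independent uniform unit vectors. Hence $\Pr(\mathcal E^c)\le2N^2e^{-cd^{3/4}}\le0.1$, because $\log N\le2\sqrt d$. On $\mathcal E$, the matrix $\Gamma_{ij}=(\zeta(a_i)^\top\zeta(a_j)/p)^k$ has off-diagonal entries of size at most $1/N$, so $\Gamma\preceq2I$.

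Let $V\subset\R^N$ be the column space of the matrix with rows $(1,\hat f(x_j),b_j+h(a_j))$, and let $P_V$ be the orthogonal projection onto it. The space $V$ is determined by $\mathcal O$ and has dimension at most $3n$. Put $F=1_{\mathcal E}|P_VY|_F^2$.

Under $\mathbb P_0$ and given $\mathcal O$, the columns of $Y$ are independent $\mathcal N(0,\Gamma)$ vectors. So $F$ is a sum of at most $3nq$ independent $\chi_1^2$ variables with weights at most $2$. It follows that $\log\E_{\mathbb P_0}e^{F/8}\le\frac32nq\log2\le nd$. By (T5),
\[
\E_{\mathbb P}F\le24\sigma^2dN+8nd\le0.1\,dN.
\]
On the other hand, $\E_{\mathbb P}[1_{\mathcal E}|Y|_F^2]=\Pr(\mathcal E)\,Nq\ge0.45\,dN$. Thus
\begin{equation}\label{eq:resid}
\E_{\mathbb P}|(I-P_V)Y|_F^2\ge dN/4.
\end{equation}

\paragraph{Step 4: no affine readout succeeds.} Let $U$ be the matrix with rows $h(a_j)$. For any affine map $A$, the matrix with rows $A(\hat f(x_j))-b_j$ differs from $U$ by a matrix whose columns lie in $V$. Its Frobenius norm is therefore at least $|(I-P_V)U|_F$. Condition on $H$ and $\hat f$, average over the fresh points, take the infimum over $A$, and average again. This gives $dN\,\E\laff(\hat f)\ge\E|(I-P_V)U|_F^2$. By \eqref{eq:ext}, \eqref{eq:resid} and $k\le17\sqrt d$,
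\[
\big(\E\,\laff(\hat f)\big)^{1/2}\ge\sigma/2-C\sigma\sqrt{k/d}\ge\sigma/4.
\]
This is the required bound. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Put $\eta=W(P_\theta,P_{\tilde\theta})$ and take an optimal coupling. Latents are functions of the observations, so this also couples $(s,s')$ with the latents $(t,t')$ of $\tilde\theta$. Write $\tilde\rho_j$ for the correlations of $\tilde\theta$. The map $u=f_{\tilde\theta}\circ g$ is $L$-Lipschitz on $\R^d$, and
\begin{equation}\label{eq:u}
\|u(s)-t\|\le\eta.
\end{equation}
Corresponding maps exist for the second view and with the two models exchanged. Steps 1--3 below therefore apply in those cases as well. Since $\eta\le6L$ and $\lperm(f_{\tilde\theta})\le(\eta+2)^2$, we may assume $\eta\le1$.

Let $M=\E[ts^\top]$ and $M'=\E[t's'^\top]$, which are contractions. Define the nonnegative numbers
\[
p_{ji}=\tfrac12(M_{ji}^2+M_{ji}'^2),\qquad r_i=1-\sum_jp_{ji},\qquad\tilde r_j=1-\sum_ip_{ji}.
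\]
For integers $l\ge0$ put
\[
a_l=\tau^{l/3},\qquad I_l=\{i:\rho_i>a_l\},\qquad\tilde I_l=\{j:\tilde\rho_j>a_l\}.
\]
These sets are empty for $l\le3$. They equal $[d]$ at the first index $l_*$ with $a_{l_*}<\rho_0$, and $l_*$ depends only on $\rho_0,\tau$. For $l\le l_*$ we have $a_l-a_{l+1}\ge c$.

Let $X_l$ be the set of pairs $(j,i)$ for which exactly one of $j\in\tilde I_l$ and $i\in I_l$ holds. We measure the mismatch above level $a_l$ by
\[
E_l=\frac1d\Big(\sum_{i\in I_l}r_i+\sum_{j\in\tilde I_l}\tilde r_j+\sum_{(j,i)\in X_l}p_{ji}\,|\rho_i-\tilde\rho_j|\Big).
\]
Thus $E_l=0$ for $l\le3$. Fix $4\le l\le l_*$, and write $I=I_{l-2}$ and $K=\tilde I_l\setminus\tilde I_{l-1}$.

\paragraph{Step 1: strong factors are nearly linear in strong factors.} For $i\in I$, put $y_i=\sum_{j\in\tilde I_{l-1}}M_{ji}t_j$. Then
\[
\E|s_I-y|^2=\sum_{i\in I}\Big(1-\sum_{j\in\tilde I_{l-1}}M_{ji}^2\Big)
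\le2\sum_{i\in I}\Big(r_i+\sum_{j\notin\tilde I_{l-1}}p_{ji}\Big)\le CdE_{l-1}.
\]
For the last inequality, note that every pair in the double sum lies in $X_{l-1}$ and has $\rho_i-\tilde\rho_j\ge a_{l-2}-a_{l-1}\ge c$.

\paragraph{Step 2: the next band is nearly unpredictable from them.} For $z\in\R^I$, define $w(z)=\E\,u_K(z,s_{I^c})$. This map is $L$-Lipschitz, and $w(s_I)=\E[u_K(s)\mid s_I]$ by independence. By \eqref{eq:u}, the vector $\bar w=\E[t_K\mid s_I]$ satisfies $\|\bar w-w(s_I)\|\le\eta$.

The vector $t_K$ is centered and independent of $y$, so $\langle w(y),t_K\rangle=0$. As $\|t_K\|\le1$, Step 1 gives
\begin{equation}\label{eq:unpred}
\|\bar w\|^2=\langle\bar w,t_K\rangle\le\eta+\langle w(s_I)-w(y),t_K\rangle\le\eta+C\sqrt{E_{l-1}}.
\end{equation}
The same bound holds for $\|\E[t'_K\mid s'_I]\|^2$.

\paragraph{Step 3: comparing correlations.} Put $\varphi=\E[t\mid s]$ and $\psi=\E[t'\mid s']$. By \eqref{eq:u}, $\|\varphi-t\|\le\eta$, and likewise $\|\psi-t'\|\le\eta$. Hence the errors $e_j=|\tilde\rho_j-\E[\varphi_j\psi_j]|$ satisfy $\sum_je_j\le2d\eta$.

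For $j\in K$, apply \eqref{eq:corr2} to $\varphi_j,\psi_j$ with $a=a_{l-2}$, noting that $\tau a_{l-2}=a_{l+1}$. This gives
\[
\tilde\rho_j\le\sum_i\rho_ip_{ji}+a_{l+1}\tilde r_j+b_j+e_j,
\]
where $b_j$ is the last term of \eqref{eq:corr2}. By \eqref{eq:unpred}, $\sum_{j\in K}b_j\le d(\eta+C\sqrt{E_{l-1}})$. Using $\sum_ip_{ji}+\tilde r_j=1$ and $\tilde\rho_j>a_l$, we rearrange to obtain
\[
c\,\tilde r_j+\sum_i(\tilde\rho_j-\rho_i)p_{ji}\le b_j+e_j.
\]
Sum over the bands up to $l$, and put $S_l=\eta+\sum_{m<l}\sqrt{E_m}$. The result, and its version with the models exchanged, are
\begin{align*}
c\sum_{j\in\tilde I_l}\tilde r_j+\sum_{j\in\tilde I_l}\sum_i(\tilde\rho_j-\rho_i)p_{ji}&\le CdS_l,\\
c\sum_{i\in I_l}r_i+\sum_{i\in I_l}\sum_j(\rho_i-\tilde\rho_j)p_{ji}&\le CdS_l.
\end{align*}
Add these inequalities. Terms with both $j\in\tilde I_l$ and $i\in I_l$ cancel, and each pair in $X_l$ contributes $p_{ji}|\rho_i-\tilde\rho_j|$. Therefore $E_l\le CS_l$. By induction, $E_l\le C\eta^{2^{-l}}$ for $l\le l_*$.

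Let $Q$ be an orthogonal polar factor of $M$. The singular values of $M$ lie in $[0,1]$, so
\[
\E|t-Qs|^2=2d-2|M|_*\le2\big(d-|M|_F^2\big)\le4\sum_ir_i\le4dE_{l_*}.
\]
With $\alpha=2^{-l_*-1}$, we obtain $\omega:=\|t-Qs\|\le C\eta^\alpha$. Since $u(s)=f_{\tilde\theta}(x)$, this and \eqref{eq:u} prove the bound on $\lorth$.

\paragraph{Step 4: from rotation to permutation.} Let $\kappa_i=\E s_i^4-3$ and $\tilde\kappa_j=\E t_j^4-3$. The variable $(Qs)_j$ has unit variance and fourth cumulant $\sum_iQ_{ji}^4\kappa_i$. Its sixth moment is at most $C$, by additivity of cumulants. The inequality $|y^4-z^4|\le4|y-z|(|y|^3+|z|^3)$ and Cauchy--Schwarz now give the first bound below:
\[
\sum_j\Big|\tilde\kappa_j-\sum_iQ_{ji}^4\kappa_i\Big|\le Cd\omega,\qquad
\sum_i\Big|\kappa_i-\sum_jQ_{ji}^4\tilde\kappa_j\Big|\le Cd\omega.
\]
The second follows in the same way from $\|s-Q^\top t\|=\omega$. Put $q_i=\max_jQ_{ji}^2$. Since $\sum_iQ_{ji}^4\le1$ and $\sum_jQ_{ji}^4\le q_i$,
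\[
\sum_i|\kappa_i|\le\sum_j|\tilde\kappa_j|+Cd\omega\le\sum_iq_i|\kappa_i|+2Cd\omega.
\]
Thus $\sum_i(1-q_i)\le Cd\omega/\kappa$.

Columns with $q_i>1/2$ attain their maxima in distinct rows, since each row has unit norm. Choose a signed permutation matrix $P$ that matches the positions and signs of these entries. Such a column of $Q-P$ has squared norm $2-2\sqrt{q_i}\le2(1-q_i)$. Every other column has squared norm at most $4\le8(1-q_i)$. Hence $\|Qs-Ps\|^2=|Q-P|_F^2/d\le C\omega/\kappa$, which proves the bound on $\lperm$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\paragraph{Step 1: clipping.} Project pairs $(x,x')\in\R^{2D}$ onto the ball of radius $R=L\sqrt{kd}$. This does not increase $W$. Every model satisfies $\E|(x,x')|^4\le CL^4d^2$, so projection moves its law by at most $CL/\sqrt k$ in $W$.

Let $\mu_1,\dots,\mu_M$ be the projected laws of the models in $\Theta^{(k)}$. Let $\mu$ be the projection of $P$ and $\hat\mu$ the projected empirical law. By Proposition~\ref{prop:sieve}, some index $j_*$ satisfies $W(\mu,\mu_{j_*})\le\eta+CL/\sqrt k$. On the ball, the cost $\chi(y,z)=|y-z|^2/d$ is at most $4L^2k$.

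\paragraph{Step 2: pairwise tests.} For each ordered pair $(j,l)$, take $\varphi_{jl},\psi_{jl}$ from (T6) for $(\mu_j,\mu_l)$. On the ball, define
\[
T_{jl}(w)=\min_z\{\psi_{jl}(z)+2\chi(w,z)\}.
\]
Its range lies in an interval of length $8L^2k$. By definition, $T_{jl}(w)-\psi_{jl}(z)\le2\chi(w,z)$. Since $\chi(y,z)\le2\chi(y,w)+2\chi(w,z)$, we also have $\varphi_{jl}(y)-T_{jl}(w)\le2\chi(y,w)$. Integrating against optimal couplings gives
\begin{equation}\label{eq:tests}
\mu_j\varphi_{jl}-\mu T_{jl}\le2W(\mu_j,\mu)^2,\qquad
\mu T_{jl}-\mu_l\psi_{jl}\le2W(\mu,\mu_l)^2.
\end{equation}
The two left-hand sides add up to $W(\mu_j,\mu_l)^2$.

\paragraph{Step 3: selection.} Let $\hat\jmath$ minimize the score $S_j=\max_l(\mu_j\varphi_{jl}-\hat\mu T_{jl})$, and let $\hat\theta$ be the corresponding model. Put $\Delta=\max_{j,l}|\hat\mu T_{jl}-\mu T_{jl}|$. By (T3) and the sample size condition,
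\[
\E\Delta\le CL^2k\sqrt{\log(2M^2)/n}\le CL^2/k.
\]
The first inequality in \eqref{eq:tests} gives $S_{\hat\jmath}\le S_{j_*}\le2W(\mu,\mu_{j_*})^2+\Delta$. The second, for the pair $(\hat\jmath,j_*)$, then gives
\[
W(\mu_{\hat\jmath},\mu_{j_*})^2\le S_{\hat\jmath}+\Delta+2W(\mu,\mu_{j_*})^2\le4W(\mu,\mu_{j_*})^2+2\Delta.
\]
By Step 1 and the triangle inequality, $\E\,W(P_{\hat\theta},P_\theta)^2\le C(\eta^2+L^2/k)$. Theorem~\ref{thm:stable} and Jensen's inequality yield both claims. \qed

\end{document}
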